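# One-pass Inference on High-dimensional Single-index Models with Changing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online inference for high-dimensional single-index models has relied on one link function and one error law generating the whole stream. We remove this assumption. Each observation may have its own unknown link and error law, and only the sparse index vector is shared. Our procedure reads each observation once, uses memory linear in the dimension, and does not depend on how the stream is cut into batches. It estimates the index at the Lasso rate and gives asymptotically normal estimators of its coordinates. For elliptical designs it also learns its loss function as the stream evolves. Under regularity conditions, if the link changes $o(N)$ times among $N$ observations, at unknown times, our tests have the local power of an oracle that is told every link and error law. We show that this is impossible when the number of changes is proportional to $N$. When the relevant column of the precision matrix is sparse, the tests allow $o(N/\log(pN))$ nonzero coefficients.

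*Keywords:* Heterogeneous streams; High-dimensional data; Score matching; Semiparametric efficiency; Single-index models.

## 1 Introduction

Streaming data often cannot be kept, so an analysis must be updated from the newest observations and a small summary of the earlier ones. Luo and Song (2020) developed such updates in fixed dimension. For sparse linear and generalized linear models, R. Han et al. (2021) and Luo et al. (2023) introduced online debiased Lasso estimators, and R. Han et al. (2024) reduced the storage by stochastic gradient methods. Recently, Gao et al. (2026) and Ham et al. (2026) corrected the renewable loss so that its error constants no longer grow with the number of batches. Weng et al. (2026) obtained batch-stable inference for quantile regression. These methods work with a fixed loss and a homogeneous stream.

Single-index models (SIMs) leave the link unspecified. Li and Duan (1989) showed that convex M-estimation recovers the index up to scale under a linearity condition on the design. For unknown covariance, Eftekhari et al. (2021) obtained offline root-$N$ inference when both the index and a precision column have $o(\sqrt N/\log p)$ nonzero entries. They also lowered the variance for known Gaussian designs with smooth links. Ma and Zhu (2013) constructed efficient estimators in fixed dimension, and Chen et al. (2026) studied online inference for monotone index models.

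Our starting point is D. Han et al. (2022), whose Theorems 1 and 2 give error bounds and asymptotic normality for sparse SIMs with streaming data. In that version, the bounds grow doubly exponentially with the batch index, and only $O(\log\log N)$ batches are allowed. The sparsity $s_0$ must satisfy $s_0^3\log p=o(n_1^{\alpha_1})$, where $n_1$ is the first batch size and $\alpha_1<1$. Non-homogeneous data and the choice of the Huber threshold are listed there as open problems.

In this paper we strengthen both theorems in four respects.

1. The link and the error law may change arbitrarily at every observation, subject to average signal and noise conditions. Batches of size one are allowed.
2. We estimate the coordinates of the index itself, not an unknown multiple of them. No condition on the inverse covariance beyond bounded eigenvalues is needed if $s_0\log(pN)=o(\sqrt N)$.
3. For elliptical designs, the tests attain the oracle power bound under $o(N)$ changes of link, and this order is sharp. After a short initial segment, the links may reverse sign or be even functions.
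4. Each coefficient requires memory linear in $p$, and no $p\times p$ matrix is stored.

The third item is the main contribution. It is a problem of incidental parameters (Neyman and Scott, 1948), with up to $o(N)$ unknown conditional densities.

Several ingredients are borrowed. The initial estimator combines exponentiated gradient updates (Kivinen and Warmuth, 1997) with restarts (Agarwal et al., 2012). Learning a score to gain efficiency goes back to Bickel (1982). We use score matching (Hyvärinen, 2005), as Feng et al. (2024) did for linear regression. The tracking algorithm follows Zinkevich (2003) and Zhang et al. (2018). Conditions involving only the smaller of two sparsities are known offline for linear and partially linear models (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic et al., 2019).

Section 2.1 describes the model. Sections 2.2–2.4 treat estimation, pointwise inference and efficiency. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the supplementary material below.

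## 2 Model and methodology

### 2.1 Single-index models

We observe
$$Y_i=f_i(X_i^\top\beta_0,\epsilon_i),\qquad i=1,2,\dots \tag{1}$$
The pairs $(X_i,\epsilon_i)$ are independent, and $\epsilon_i$ is independent of $X_i$. The $X_i$ are copies of $X\in\mathbb R^p$, $p\ge5$, with mean zero and covariance $\Sigma$. The functions $f_i$ and the laws of the $\epsilon_i$ form an arbitrary deterministic sequence.

Write $\langle x,y\rangle=x^\top\Sigma y$ and $\|x\|_\Sigma^2=\langle x,x\rangle$. We normalize $\|\beta_0\|_\Sigma=1$ and put $U_i=X_i^\top\beta_0$ and $s_0=\|\beta_0\|_0$.

The target is $\vartheta=a^\top\beta_0$ for a given $a$ with $\|a\|_2=1$. Coordinates correspond to $a=e_l$. A hypothesis on a ratio of two coordinates also has the form $\vartheta=0$. Put
$$w=\Sigma^{-1}a,\qquad s_a=\|w\|_0,\qquad s_*=\min(s_0,s_a).$$

Fix a transformation $T$ of the response, and let $\|Z\|_{\psi_2}=\sup_{\|x\|_2=1}\sup_{q\ge1}q^{-1/2}(E|x^\top Z|^q)^{1/q}$. The following conditions are used throughout, with a constant $M\ge2$.

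- **(C1)** $E(X\mid X^\top\beta_0)=\Sigma\beta_0X^\top\beta_0$.
- **(C2)** $\|X\|_{\psi_2}\le M$, $\|T(Y_i)\|_{\psi_2}\le M$ for all $i$, and $\lambda_{\min}(\Sigma)\ge1/M$.

Condition (C1) is the usual linearity of expectation. If $T$ is bounded, (C2) puts no restriction on the errors.

**Proposition 1.** *Let $\kappa_i=E\{T(Y_i)U_i\}$. Under (C1) and (C2), $E\{T(Y_i)X_i\}=\kappa_i\Sigma\beta_0$. Suppose the stream is homogeneous, and a differentiable convex loss $l(y,u)$ has a unique population minimizer $\beta^*\neq0$. Then $T(y)=-\partial_ul(y,0)$ gives $\kappa_i\ne0$.*

Thus the identification condition of D. Han et al. (2022) always supplies a transformation with nonzero signal.

### 2.2 Online consistent estimation

The procedure starts with a warm-up of three blocks, each of $n=2^J$ observations. These blocks are unrelated to the batches in which the data arrive. Define
$$L=\log(pn),\qquad \eta=\sqrt{L/n},\qquad \bar\kappa=\frac1n\sum_{i\le n}\kappa_i,\qquad\theta=\bar\kappa\beta_0 .$$
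In the first block we draw independent fair coins $\chi_i\in\{0,1\}$ and accumulate
$$\xi_1=\frac2n\sum_{i\le n}\chi_iT(Y_i)X_i,\qquad \xi_2=\frac2n\sum_{i\le n}(1-\chi_i)T(Y_i)X_i .$$
The covariates of the second block are used to solve $\Sigma z\approx\xi$ for a given vector $\xi$. Let $B=2M^2$ and $\delta=(pn)^{-2}$, and let $A$ be a tuning constant.

> **Algorithm 1 (Solve$(\xi)$).** For $k=0,\dots,J-1$, take the next $n_k=2^k$ covariates, and set $\eta_k=\sqrt{L/n_k}$ and $\lambda_k=A\eta_k$.
>
> 1. If $\lambda_k>1$, set $z_k=0$ and go to the next $k$.
> 2. Set $x_0=z_{k-1}$ if $\|z_{k-1}\|_2\le2B$ and $\lambda_k\|z_{k-1}\|_1\le1/2$. Otherwise set $x_0=0$.
> 3. Start from $G_0=0$, and write $W_t=1+2\delta\sum_j\cosh(\eta_kG_{tj})$. For $t=1,\dots,n_k$, compute
> $$x_t=x_0-\frac{2\delta\sinh(\eta_kG_{t-1})}{\lambda_kW_{t-1}},\qquad G_t=G_{t-1}+X_tX_t^\top x_t-\xi+\lambda_k\operatorname{sgn}(x_t),$$
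> where $\sinh$ and $\operatorname{sgn}$ act coordinatewise.
> 4. Set $z_k=n_k^{-1}\sum_{t=1}^{n_k}x_t$.
>
> Output $z_{J-1}$.

We run $\hat\theta=\mathrm{Solve}(\xi_1)$ and $\hat w=\mathrm{Solve}(a)$ in parallel. Each update takes $O(p)$ operations. Let
$$R(z)=\eta^2+\sum_j\min(\eta^2,\eta|z_j|)\le\eta^2+\min(\eta^2\|z\|_0,\ \eta\|z\|_1).$$

**Theorem 1.** *Assume (C1), (C2) and $n\ge L$. There is $A_0$ depending only on $M$ such that the following holds for $A\ge A_0$, with $C=C(M,A)$. For every sequence of links there is an event $\mathcal E$ of probability at least $1-C/n$ such that, for $(\hat z,z)=(\hat\theta,\theta)$ and $(\hat z,z)=(\hat w,w)$,*
$$E\big\{(\|\hat z-z\|_2^2+\eta\|\hat z-z\|_1)1_{\mathcal E}\big\}\le CR(z),$$
*and on $\mathcal E$,*
$$\|\hat z\|_2\le C,\qquad\|\Sigma(\hat z-z)\|_\infty\le C\eta .$$

At time $N$ one may take $n>N/4$. The $\ell_2$ and $\ell_1$ errors of $\hat\theta$ are then $O_p(\sqrt{s_0L/N})$ and $O_p(s_0\sqrt{L/N})$, whatever the number of batches. The sup-norm bound needs no sparsity, which is why only $s_*$ enters the debiasing error below.

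### 2.3 Online pointwise inference

All remaining computations take place in the plane $\mathcal P=\operatorname{span}(\hat\theta,\hat w)$. Let $\langle x,y\rangle_n$ be the average of $(X_i^\top x)(X_i^\top y)$ over the third block. Put $N'=N-3n$, let $\mathbb P_N$ denote the average over $3n<i\le N$, and let $\langle x,y\rangle_N=\mathbb P_N\{(X^\top x)(X^\top y)\}$. A prime on a function of $(y,u)$ denotes its derivative in $u$.

> **Algorithm 2.**
>
> 1. Find $\tilde\theta\in\mathcal P$ with $\langle\tilde\theta,x\rangle_n=\xi_2^\top x$ for all $x\in\mathcal P$. Set $\tilde\kappa=\|\tilde\theta\|_n$ and $\tilde b=\tilde\theta/\tilde\kappa$.
> 2. Complete $\tilde b$ to a $\langle\cdot,\cdot\rangle_n$-orthonormal basis $(\tilde b,\tilde v)$ of $\mathcal P$ with $\tilde\nu=\langle\hat w,\tilde v\rangle_n>0$.
> 3. For $i>3n$, choose a function $\psi_i(y,u)$ from the past data. Compute $\tilde U_i=X_i^\top\tilde b$ and $\tilde V_i=X_i^\top\tilde v$, and evaluate $\psi_i$ and $\psi_i'$ at $(Y_i,\tilde U_i)$.
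> 4. At time $N$, compute
> $$\hat c=\mathbb P_N(\psi\tilde U),\quad\hat\Lambda=\hat c-\mathbb P_N(\psi'\tilde V^2),\quad\hat\gamma=\frac{\mathbb P_N\{(\psi-\hat c\tilde U)\tilde V\}}{\hat\Lambda},\quad\hat b=\frac{\tilde b+\hat\gamma\tilde v}{\|\tilde b+\hat\gamma\tilde v\|_N}.$$
>
> Output
> $$\hat\vartheta=a^\top\hat\theta/\tilde\kappa+\langle\hat w,\hat b-\hat\theta/\tilde\kappa\rangle_N,\qquad\hat\sigma^2=\mathbb P_N\Big[\Big\{\frac{\tilde\nu(\psi-\hat c\tilde U)\tilde V}{\hat\Lambda}-\frac{\hat\vartheta(\tilde U^2-1)}2\Big\}^2\Big].$$

The output depends on the data after the warm-up through a fixed number of running sums. Limits below are taken as $p\to\infty$, along any sequence of models, with $M$ and $A\ge A_0$ fixed. We need three further conditions.

- **(D1)** $\bar\kappa\ge1/M$ and $\|a-\vartheta\Sigma\beta_0\|_\infty\ge1/M$.
- **(D2)** $N\ge4n$, $s_0L=o(n)$, and $(s_*+|\vartheta|s_0)L=o(n/\sqrt N)$.
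- **(D3)** $|\sum_{3n<i\le N}\kappa_i|\ge N'/M$, and $\sum_{3n<i\le N}E[\operatorname{Var}\{T(Y_i)\mid X_i\}X_iX_i^\top]\succeq(N'/M)I_p$.

The first part of (D1) requires signal in the warm-up and fixes the sign of $\beta_0$. For $a=e_l$, the second part can fail only when $l$ is the unique maximizer of $|(\Sigma\beta_0)_j|$, so it excludes at most one coordinate. The variance condition in (D3) can be enforced by adding an independent random sign to $T(Y_i)$.

For $n\asymp N$, condition (D2) reads
$$s_0\log(pN)=o(N),\qquad(s_*+|\vartheta|s_0)\log(pN)=o(\sqrt N).\tag{2}$$
Whenever (2) holds, (D2) also holds for some $n=o(N)$. If the horizon is unknown, one copy can be run for each $n=2,4,8,\dots$, at the cost of a factor $\log N$ in memory.

**Theorem 2.** *Assume (C1), (C2) and (D1)–(D3), and take $\psi_i(y,u)=T(y)$. Then $\hat\sigma=O_p(1)$, and $\sqrt{N'}(\hat\vartheta-\vartheta)/\hat\sigma\to N(0,1)$ in distribution.*

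Hence $\hat\vartheta\pm z_{\alpha/2}\hat\sigma/\sqrt{N'}$ has asymptotic coverage $1-\alpha$. No continuity of the links, in time or in their argument, is assumed.

### 2.4 Online efficient inference

We now learn the functions $\psi_i$. Let $\phi_1,\phi_2,\dots$ enumerate
$$\frac{\cos(\omega_1y+\omega_2u)}{1+\omega_2^2},\qquad\frac{\sin(\omega_1y+\omega_2u)}{1+\omega_2^2},\qquad(\omega_1,\omega_2)\in\mathbb Q^2 .$$
Let $\mathcal F_K=\{\sum_{j\le K}c_j\phi_j:\|c\|_1\le K\}$. Every $\psi\in\mathcal F_K$ satisfies $|\psi|,|\psi'|,|\psi''|\le K$. By uniqueness of Fourier transforms, $\bigcup_K\mathcal F_K$ is dense in $L_2$ of every finite measure on $\mathbb R^2$. Define the convex loss
$$\ell_i(\psi)=\psi(Y_i,\tilde U_i)^2\tilde V_i^2-2\psi(Y_i,\tilde U_i)\tilde U_i+2\psi'(Y_i,\tilde U_i)\tilde V_i^2 .$$

> **Algorithm 3.** Let $\bar K=\lfloor\log n\rfloor$. Maintain $\psi_{iK}\in\mathcal F_K$ for each $K\le\bar K$, initially zero, and a probability vector $\pi_i$, initially uniform. For each $i>3n$:
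>
> 1. Use $\psi_i=\sum_K\pi_{iK}\psi_{iK}$ in Algorithm 2.
> 2. Update the coefficients of each $\psi_{iK}$ by a projected gradient step of size $K^{-4}$ on $\ell_i(\psi_{iK})$.
> 3. Update $\pi_i$ by a projected gradient step of size $(i-3n)^{-1/2}$ on $\ell_i(\psi_i)$.

This takes $O(\log^2n)$ additional memory and uses no information about the changes.

Let $V_i=X_i^\top v$, where $\|v\|_\Sigma=1$ and $\langle v,\beta_0\rangle=0$. Under the next condition, the law of $(Y_i,U_i,V_i)$ does not depend on the choice of $v$.

- **(E1)** $\Sigma^{-1/2}X$ is spherically symmetric. Given $U_i=u$, the response $Y_i$ has a density $q_i(y\mid u)$ with respect to a $\sigma$-finite measure $\mu$, and $\sqrt{q_i}$ is locally absolutely continuous in $u$. The score $\psi_i^\circ=\partial_u\log q_i(Y_i\mid U_i)$ satisfies $I_i=E\{(\psi_i^\circ V_i)^2\}<\infty$.
- **(E2)** $\bar I=N'^{-1}\sum_{3n<i\le N}I_i\ge1/M$. For each $\varepsilon>0$ there are $K$ and deterministic $\psi_i^*\in\mathcal F_K$, changing $o(N)$ times in $i$, such that
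$$\limsup_{p\to\infty}\frac1{N'}\sum_{3n<i\le N}E\big[\{\psi_i^*(Y_i,U_i)-\psi_i^\circ\}^2V_i^2\big]\le\varepsilon .$$

Condition (E2) restricts the number of changes but not their sizes or locations. For a Gaussian design, its approximation requirement holds whenever the $q_i$ come from a fixed finite family and change $o(N)$ times. Corollary 1 treats infinite families. Condition (D3) is no longer needed.

**Theorem 3.** *Assume (C1), (C2), (D1), (D2), (E1) and (E2), and take $\psi_i$ from Algorithm 3. Then $\sqrt{N'}(\hat\vartheta-\vartheta)/\hat\sigma\to N(0,1)$ in distribution, and*
$$\hat\sigma^2=\frac{\tilde\nu^2}{\bar I}+\frac{\vartheta^2\operatorname{Var}(U_1^2)}4+o_p(1).$$
*If $\eta\|w\|_1\to0$, in particular if $s_aL=o(n)$, then $\tilde\nu^2=a^\top\Sigma^{-1}a-\vartheta^2+o_p(1)$.*

The next result shows that neither the power of the resulting test nor the order $o(N)$ can be improved.

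**Proposition 2.** *Fix $h>0$ and $\alpha\in(0,1)$, and let $n=o(N)$.*

*(a) Assume the conditions of Theorem 3, with $\vartheta=0$, $\eta\|w\|_1\to0$, $\sum_{i\le3n}I_i=o(N)$ and $\bar I\to I_*$. Put $\beta(t)=\beta_0\cos t+w\sin t/\|w\|_\Sigma$. Every test of asymptotic level $\alpha$ at $\beta_0$ has limiting power at most $\Phi(h\sqrt{I_*}-z_\alpha)$ at $\beta(h/\sqrt N)$. This includes tests that use all the raw data, all the $q_i$ and the law of $X$. The test that rejects when $\sqrt{N'}\hat\vartheta/\hat\sigma>z_\alpha$ attains the bound.*

*(b) Let $X\sim N(0,I_p)$, $\beta(t)=e_1\cos t+e_2\sin t$, and $Y_i=\varsigma_iX_i^\top\beta(t)+\epsilon_i$ with standard normal errors. The sign $\varsigma_i$ is $+1$ in the warm-up. Afterwards it is constant on known batches of a fixed size $n_*$. Then $I_i=1$ for all $i$. Nevertheless, there is $I^-<1$, depending on $n_*$, such that any test of asymptotic level $\alpha$ uniformly over the signs has limiting worst-case power at most $\Phi(h\sqrt{I^-}-z_\alpha)$ at $\beta(h/\sqrt N)$.*

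## 3 Examples

### 3.1 Huber loss

For the Huber loss with threshold $\tau$, Proposition 1 gives $T(y)=\max\{-\tau,\min(y,\tau)\}$. Theorems 1 and 2 therefore require neither moments nor densities of the errors. In Theorem 3, $\tau$ enters only through the warm-up and does not affect the limit in Proposition 2(a).

For a Gaussian design and a smooth additive model $Y_i=g_i(U_i)+\epsilon_i$, we have $I_i=E\{g_i'(U_i)^2\}\mathcal I_i$, where $\mathcal I_i$ is the location information of $\epsilon_i$. In Model 1 of D. Han et al. (2022), $g(u)=3u+10\sin u$. With standard normal errors, $I_i\approx102.2$, whereas the corresponding precision of least squares is about $11.0$.

The next corollary lets every batch have a new link and a new error law.

**Corollary 1.** *Let the design be Gaussian, and assume (C1), (C2), (D1), (D2) and (E1). After the warm-up, let there be $m\to\infty$ batches of a common size that tends to infinity, however slowly. Let batch $j$ use the $j$th member of an i.i.d. sequence of conditional densities, drawn independently of the data from a fixed population with mean information $I_*\in(1/M,\infty)$. Then, for almost every such sequence, Theorem 3 applies and $\bar I\to I_*$.*

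### 3.2 Logistic loss

For binary responses, the logistic loss gives $T(y)=y-1/2$. If $P(Y_i=1\mid X_i)=F_i(U_i)$ and the design is Gaussian, then $I_i=E[F_i'(U_i)^2/\{F_i(U_i)(1-F_i(U_i))\}]$, and Corollary 1 applies again.

Suppose that after the warm-up, equal batches alternate between the logistic links $F(u)$ and $F(-u)$. The population loss pooled over pairs of batches is then minimized at zero and no longer identifies the index. By contrast, Theorem 3 recovers the full information as soon as the batch size tends to infinity.

## 4 Discussion

We have shown that a changing link costs nothing to first order, provided it changes $o(N)$ times, even in one pass over high-dimensional data. Validity alone requires no limit on the number of changes.

Some limitations remain. Efficiency is proved for elliptical designs and for tests of $a^\top\beta_0=0$. Under linearity alone, the variance in Theorem 2 need not be smaller than that of a Huber estimator. The $\ell_1$ and $\ell_2$ bounds in Theorem 1 hold in expectation on a high-probability event and involve $\log(pn)$ in place of $\log p$. The tuning constants depend on $M$. The warm-up must carry a linear signal, and the covariate law is fixed over time. The results are theoretical, and we have not examined finite-sample performance.

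## Supplementary Material

Constants $c,C$ depend only on $M$ in Section S.2, where dependence on $A$ is shown by writing $C_A$. Later they may also depend on $A$.

### S.1 Proof of Proposition 1

Since $E\{T(Y_i)\mid X_i\}$ is a function of $U_i$, (C1) gives the first claim. For the second, convexity gives $l(Y,X^\top\beta^*)\ge l(Y,0)-T(Y)X^\top\beta^*$. Hence
$$\kappa_i\langle\beta_0,\beta^*\rangle\ge El(Y,0)-El(Y,X^\top\beta^*)>0.\qquad\square$$

### S.2 Proof of Theorem 1

**Lemma 1.** *Let $\xi$ be fixed, $\|z\|_2\le B$ and $\|\xi-\Sigma z\|_\infty\le C\eta$. For large $A$, the output $\hat z=\mathrm{Solve}(\xi)$ satisfies*
$$E(\|\hat z-z\|_\Sigma^2+\eta\|\hat z-z\|_1)\le C_AR(z).$$
*With probability at least $1-4/n^2$, it also satisfies $\|\hat z\|_2\le C$ and $\|\Sigma(\hat z-z)\|_\infty\le C_A\eta$.*

*Proof.* **Step 1: an exponential inequality.** Fix a round with $\lambda=\lambda_k\le1$, and condition on the earlier rounds. Bars denote averages over this round. Put $g_t=G_t-G_{t-1}$ and $d_t=\|x_t-z\|_\Sigma^2$. Then
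$$\mu_t:=E_{t-1}g_t=\Sigma(x_t-z)+\lambda\operatorname{sgn}(x_t)+e,\qquad\|e\|_\infty\le C\eta_k .$$
Let $\pi^\pm_{tj}=\delta\exp(\mp\eta_kG_{t-1,j})/W_{t-1}$ and $m_t=\lambda^{-1}\sum_j(\pi_{tj}^++\pi_{tj}^-)$. We have $x_t-x_0=(\pi_t^+-\pi_t^-)/\lambda$ and $\min(\pi_{tj}^+,\pi_{tj}^-)\le\delta$. Therefore
$$\|x_t-x_0\|_1\le m_t\le\min\{1/\lambda,\ \|x_t-x_0\|_1+2p\delta/\lambda\}.\tag{S1}$$

By (C2), the conditional $L_q$ norm of $g_{tj}$ is at most $Cq(1+\|x_t\|_2)$. By (S1), $\eta_k(1+\|x_t\|_2)\le C/A$. Expanding the exponential gives, for large $A$,
$$E_{t-1}\exp(\pm\eta_kg_{tj})\le1\pm\eta_k\mu_{tj}+C\eta_k^2(1+d_t).\tag{S2}$$
Now $W_t/W_{t-1}=1/W_{t-1}+\sum_j(\pi_{tj}^+e^{-\eta_kg_{tj}}+\pi_{tj}^-e^{\eta_kg_{tj}})$, and the weights in this sum add to one. Thus $E_{t-1}W_t\le W_{t-1}\exp(-\eta_k\lambda h_t)$, where
$$h_t=\mu_t^\top(x_t-x_0)-C\eta_km_t(1+d_t).$$
Write $W=W_{n_k}$ and $G=G_{n_k}$. Since $\eta_k\lambda n_k=AL$,
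$$E\exp(\log W+AL\bar h)\le1+2p\delta,\qquad\log W\ge\max(0,\ \eta_k\|G\|_\infty-2L).\tag{S3}$$

**Step 2: the sup-norm bound.** We have $\langle x_t-z,x_t-x_0\rangle\ge d_t/2-\|x_0-z\|_\Sigma^2/2$. Together with (S1), this gives $h_t\ge d_t/4-C$ for large $A$. Jensen's inequality in (S3) then yields $E\bar d\le C$. Markov's inequality yields, with probability at least $1-2e^{-2L}$,
$$\bar d\le C,\qquad\|G\|_\infty/n_k\le CA\eta_k .$$
By (S2), each variable $\exp\{\pm\eta_k\sum_t(g_{tj}-\mu_{tj})-C\eta_k^2\sum_t(1+d_t)\}$ has mean at most one. So, with probability at least $1-2pe^{-2L}$,
$$\|G/n_k-\bar\mu\|_\infty\le C\eta_k(1+\bar d).$$
Since $\|\bar\mu-\Sigma(z_k-z)\|_\infty\le C_A\eta_k$ and $\|z_k-z\|_\Sigma^2\le\bar d$, the second assertion follows by taking $k=J-1$. If $\lambda_{J-1}>1$, it is immediate.

**Step 3: contraction.** Let $Q_k(x)=\|x-z\|_\Sigma^2+\lambda_k\|x-z\|_1$. Let $R_k$ be $R(z)$ with $\eta_k$ in place of $\eta$, and let $S=\{j:|z_j|>\eta_k\}$. Then
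$$\eta_k^2|S|+\eta_k\|z_{S^c}\|_1\le R_k,\qquad\eta_k\|z\|_1\le B\sqrt{R_k}+R_k .$$

Suppose first that $\lambda_k>1$ or $\lambda_k\|z\|_1>1/4$. Then $R_k\ge1/C_A$. Using $E\bar d\le C$ and $\lambda_k\|z_k\|_1\le3/2$, or $z_k=0$, we get
$$EQ_k(z_k)\le C+\lambda_k\|z\|_1\le C_AR_k.$$
This case includes $k=0$.

Otherwise, $u=z-x_0$ satisfies $\lambda\|u\|_1\le1$. The second part of (S3) gives $\log W\ge-\lambda\eta_kG^\top u-2L\lambda\|u\|_1$. Jensen's inequality in the first part then gives
$$E\,\overline{\mu_t^\top(x_t-z)}\le C\eta_kE\,\overline{m_t(1+d_t)}+2\eta_k\|u\|_1+\eta_k^2 .\tag{S4}$$
By (S1),
$$\eta_km_t(1+d_t)\le d_t/A+\eta_k(\|x_t-z\|_1+\|u\|_1)+\eta_k^2.$$
Also, $\|x_t\|_1-\|z\|_1\ge\|x_t-z\|_1-2\sqrt{M|S|d_t}-2\|z_{S^c}\|_1$, so
$$\mu_t^\top(x_t-z)\ge\tfrac34d_t+(\lambda-C\eta_k)\|x_t-z\|_1-C_AR_k .$$
Substituting both bounds in (S4) and using convexity gives, for large $A$,
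$$EQ_k(z_k)\le(C/A)\lambda_k\|x_0-z\|_1+C_AR_k .$$

Next, $\lambda_k\|x_0-z\|_1\le Q_{k-1}(z_{k-1})$. This is clear if $x_0=z_{k-1}$. If $x_0$ was reset to zero, the left side is at most $1/4$, and either reason for resetting makes the right side at least $1/4$.

Choose $A$ with $C/A\le1/4$. Since $R_{k-1}\le2R_k$, induction gives $EQ_k(z_k)\le2C_AR_k$ for every $k$. Finally, $R_{J-1}\le2R(z)$. $\square$

To prove Theorem 1, note that $\|\theta\|_2\le B$ and $\|w\|_2\le B$. By Proposition 1, $E\xi_1=\Sigma\theta$. Bernstein's inequality gives $\|\xi_1-\Sigma\theta\|_\infty\le C\eta$ with probability at least $1-2pe^{-2L}$. Condition on the first block, and apply Lemma 1 to $(\xi_1,\theta)$ and $(a,w)$. $\square$

### S.3 Three lemmas for inference

Let $\rho\bar b$ be the $\Sigma$-projection of $\beta_0$ onto $\mathcal P$, with $\|\bar b\|_\Sigma=1$ and $\rho\ge0$. Write $\hat w-\langle\hat w,\bar b\rangle\bar b=\bar\nu\bar v$, with $\|\bar v\|_\Sigma=1$ and $\bar\nu\ge0$. Then $\bar v$ is orthogonal to $\bar b$ and hence **exactly** orthogonal to $\beta_0$. Put $\bar U_i=X_i^\top\bar b$ and $\bar V_i=X_i^\top\bar v$.

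**Lemma 2.** *Assume (C1), (C2), (D1) and (D2). Then $c\le\bar\nu\le C$ with probability tending to one, and $\langle\hat w,\bar b\rangle=\vartheta+o_p(1)$. Both $\bar b$ and $\hat\theta/\tilde\kappa$ are within $o_p(1)$ of $\beta_0$. Moreover,*
$$(\tilde b,\tilde v,\tilde\nu,\tilde\kappa)=(\bar b,\bar v,\bar\nu,\rho\bar\kappa)+O_p(n^{-1/2}),$$
$$a^\top\hat\theta/\tilde\kappa+\langle\hat w,\bar b-\hat\theta/\tilde\kappa\rangle=\vartheta+o_p(N^{-1/2}).\tag{S5}$$

*Proof.* By Theorem 1,
$$1-\rho^2\le\|\hat\theta-\theta\|_\Sigma^2/\bar\kappa^2=O_p(s_0\eta^2)=o_p(1).$$
Define $\Delta=(\Sigma\hat w-a)^\top\beta_0$ and $\Gamma=\langle\hat w-w,\hat\theta-\theta\rangle$. On $\mathcal E$,
$$|\Delta|\le C\min(\eta\|\beta_0\|_1,\|\hat w-w\|_2),\qquad|\Gamma|\le C\eta\min(\|\hat\theta-\theta\|_1,\|\hat w-w\|_1).$$
Hence $\Delta=O_p(\eta\sqrt{s_*})$ and $\Gamma=O_p(s_*\eta^2)$.

It follows that $\langle\hat w,\bar b\rangle=(\vartheta+\Delta)/\rho=\vartheta+o_p(1)$, and that $\bar\nu\,\Sigma\bar v=a-\vartheta\Sigma\beta_0+o_p(1)$ in sup-norm. Condition (D1) therefore bounds $\bar\nu$ from below. In particular, the Gram matrix of $(\hat\theta,\hat w)$ has eigenvalues in $[c,C]$ with probability tending to one.

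Given the coins, $\xi_2$ is independent of $(\hat\theta,\hat w)$. Its conditional mean is $\{\bar\kappa+O_p(n^{-1/2})\}\Sigma\beta_0$. By Chebyshev's inequality, $\xi_2^\top x=\langle\theta,x\rangle+O_p(n^{-1/2})$ for $x\in\{\hat\theta,\hat w\}$. The three Gram entries are estimated at the same rate from the third block. Steps 1 and 2 of Algorithm 2 are locally Lipschitz functions of these five numbers. This proves the stated rates and the consistency of $\hat\theta/\tilde\kappa$.

Finally, the left side of (S5) equals
$$\frac{\vartheta+\Delta}\rho-\frac{\bar\kappa\Delta+\Gamma}{\tilde\kappa}=\vartheta+O_p\big(|\vartheta|s_0\eta^2+|\Delta|n^{-1/2}+|\Gamma|\big).$$
The remainder is $o_p(N^{-1/2})$ by (D2). $\square$

**Lemma 3.** *Assume (C2) and (E1). Fix an observation and drop its index. Let $b,v$ be $\Sigma$-unit vectors with $v$ orthogonal to $b$ and $\beta_0$. Put $\rho=\langle b,\beta_0\rangle$, $U_b=X^\top b$ and $V=X^\top v$. For $\psi\in\mathcal F_K$, evaluated at $(Y,U_b)$:*

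*(i) $E\{F(Y,U,U_b)V\}=0$ whenever the product is integrable;*

*(ii) $E(\psi U_b-\psi'V^2)=\rho E(\psi\psi^\circ V^2)$;*

*(iii) $\{E(\psi U_b)\}^2\le3E\{(\psi-\psi^\circ)^2V^2\}$.*

*Proof.* After a linear change of variables, take $\Sigma=I_p$. Reflection in the hyperplane orthogonal to $v$ preserves the law of $X$, fixes $(Y,U,U_b)$ and reverses $V$. This proves (i).

For (ii), let $O_t$ rotate the plane of $b$ and $v$ through the angle $t$, from $b$ towards $v$. The maps $(\mathcal T_tF)(y,x)=F(y,O_t^\top x)$ form a strongly continuous unitary group on $L_2(\mu\times P_X)$. Let $r(y,x)=q(y\mid\beta_0^\top x)^{1/2}$. Then $\mathcal T_tr$ is the root density under the index $O_t\beta_0$.

The map $t\mapsto(O_t\beta_0)^\top x$ is smooth and piecewise monotone, with derivative $\rho(O_tv)^\top x$. Absolute continuity therefore gives
$$\mathcal T_tr-r=\int_0^t\mathcal T_s\dot r\,ds,\qquad\dot r=\tfrac12\rho\psi^\circ Vr .\tag{S6}$$
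Thus $t\mapsto\mathcal T_tr$ is differentiable in $L_2$.

Take $F=\psi(y,b^\top x)v^\top x$. Then $F\mathcal T_tr=\mathcal T_t\{(\mathcal T_{-t}F)r\}\to Fr$ in $L_2$. Hence $\int F(\mathcal T_tr)^2$ has derivative $2\int Fr\dot r=\rho E(\psi\psi^\circ V^2)$ at zero. By rotation invariance, the same integral equals
$$E\{\psi(Y,U_b\cos t-V\sin t)(V\cos t+U_b\sin t)\}.$$
Differentiating this expression at zero proves (ii).

For (iii), apply the same differentiation with $b=\beta_0$ and a bounded $F$ depending only on $x$. The integral is then constant in $t$, so $E(\psi^\circ V\mid X)=0$. Hence $E(\psi^\circ\mid X)=0$ almost surely on $\{X\ne0\}$.

Now choose coordinates with $b=e_1$, $\beta_0\in\operatorname{span}(e_1,e_2)$ and $v=e_3$. Put $\zeta=(p-2)^{-1}\sum_{j\ge3}X_j^2$. For $F=F(Y,U,U_b)$, symmetry gives $E(F^2\zeta)=E(F^2V^2)$. Given $X\neq0$, the ratio $X_1^2/\zeta$ has the $F_{1,p-2}$ distribution, whose mean is $(p-2)/(p-4)\le3$. By Cauchy–Schwarz,
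$$(E|FU_b|)^2\le3E(F^2V^2).$$
Take $F=\psi-\psi^\circ$ and use $E(\psi^\circ U_b)=0$. $\square$

From now on we condition on the warm-up, restricted to events of arbitrarily high probability on which the bounds of Lemma 2 hold. Let $\bar E$ denote the average over $3n<i\le N$ of conditional expectations given the past. Below, $\psi$ stands for $\psi_i(Y_i,\bar U_i)$ unless its argument is displayed. Define
$$\bar c=\bar E(\psi\bar U),\qquad\bar\Lambda=\bar c-\bar E(\psi'\bar V^2),\qquad Z=\mathbb P_N\{(\psi-\bar c\bar U)\bar V\}.$$

**Lemma 4.** *In the setting of Theorem 2 or Theorem 3, $\hat c-\bar c=o_p(1)$ and $\hat\Lambda-\bar\Lambda=o_p(1)$. If $1/\bar\Lambda=O_p(1)$ and $Z=O_p(N^{-1/2})$, then*
$$\hat\vartheta-\vartheta=\frac{\bar\nu Z}{\bar\Lambda}-\frac\vartheta2\mathbb P_N(\bar U^2-1)+o_p(N^{-1/2}).\tag{S7}$$

*Proof.* Write
$$\tilde b=(1+\alpha_1)\bar b+\gamma_1\bar v,\qquad\tilde v=\alpha_2\bar b+(1+\gamma_2)\bar v.$$
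All four coefficients are $O_p(n^{-1/2})$. The bounds on $\psi,\psi',\psi''$ and Chebyshev's inequality for martingales show that $\hat c-\bar c$ and $\hat\Lambda-\bar\Lambda$ are $O_p(\bar Kn^{-1/2})$.

In both settings,
$$E_{i-1}(\psi\bar V)=0,\qquad E_{i-1}(\psi'\bar U\bar V)=0.$$
For Theorem 2 this follows from Proposition 1 and $\psi'=0$. For Theorem 3 it is Lemma 3(i).

The difference $\psi_i(Y_i,\tilde U_i)\tilde V_i-\psi\bar V_i$ has conditional $L_2$ norm $O_p(\bar Kn^{-1/2})$, uniformly in $i$. The martingale part of its average is therefore $O_p(\bar K/n)$. A second-order Taylor expansion of its conditional mean gives
$$\mathbb P_N\{\psi(Y,\tilde U)\tilde V\}=\mathbb P_N(\psi\bar V)+\alpha_2\bar c+\gamma_1(\bar c-\bar\Lambda)+O_p(\bar K/n).$$
Similarly,
$$\mathbb P_N(\tilde U\tilde V)=\mathbb P_N(\bar U\bar V)+\alpha_2+\gamma_1+O_p(1/n).$$
The numerator of $\hat\gamma$ is thus $Z-\gamma_1\bar\Lambda+O_p(\bar K/n)$. Hence $\gamma_1+\hat\gamma=Z/\bar\Lambda+O_p(\bar K/n)$, and normalizing gives
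$$\hat b=\bar b+(Z/\bar\Lambda)\bar v-\tfrac12\mathbb P_N(\bar U^2-1)\bar b+O_p(\bar K/n).$$
Here $\bar K/n\le L/n=o(N^{-1/2})$ by (D2).

On $\mathcal P$, the forms $\langle\cdot,\cdot\rangle_N$ and $\langle\cdot,\cdot\rangle$ differ by $O_p(N^{-1/2})$. Since $\hat b-\hat\theta/\tilde\kappa=o_p(1)$, replacing the first form by the second changes $\hat\vartheta$ by $o_p(N^{-1/2})$. Now (S5) and Lemma 2 give (S7). $\square$

### S.4 Proof of Theorem 2

Here $\bar c=\bar\Lambda=\rho N'^{-1}\sum_{3n<i\le N}\kappa_i$, which is bounded away from zero by (D3). Given the warm-up, the summands of $Z$ are independent and centered, with bounded moments. So $Z=O_p(N^{-1/2})$, and Lemma 4 applies.

The leading term of (S7) is the average of
$$\frac{\bar\nu\{T(Y_i)-\bar c\bar U_i\}\bar V_i}{\bar\Lambda}-\frac{\vartheta(\bar U_i^2-1)}2 .$$
These variables are conditionally independent and centered, with bounded fourth moments. Their average variance is at least
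$$\bar\nu^2\bar\Lambda^{-2}\bar E[\operatorname{Var}\{T(Y)\mid X\}\bar V^2]\ge c .$$
Lyapunov's theorem gives conditional asymptotic normality. The summands inside $\hat\sigma^2$ differ from these variables by $o_p(1)$ in empirical $L_2$ norm, by Lemmas 2 and 4. Thus $\hat\sigma^2$ consistently estimates their average variance. $\square$

### S.5 Proof of Theorem 3

**Step 1: regret.** We use the following inequality of Zinkevich (2003). Consider projected gradient descent for convex losses on a convex set of Euclidean diameter $D$, with nonincreasing steps $\gamma_t$ and any starting point. Its regret over $t_*$ steps, against any fixed point of the set, is at most
$$\frac{D^2}{2\gamma_{t_*}}+\frac12\sum_{t\le t_*}\gamma_t\|\nabla_t\|_2^2 .$$

Fix $\varepsilon>0$, and take $K$ and $\psi_i^*$ from (E2), with $m_*=o(N)$ changes. The classes are nested, so we may assume $K\ge1/\varepsilon$. Eventually $K\le\bar K$.

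For the $K$th learner, $D\le2K$ and $E\|\nabla_t\|_2^2\le CK^3$. Apply the inequality on each of the $m_*+1$ segments where $\psi_i^*$ is constant. For the weights $\pi_i$, we have $D\le\sqrt2$ and $E\|\nabla_t\|_2^2\le C\bar K^5$. Adding the two regret bounds gives
$$\frac1{N'}\sum_iE\{\ell_i(\psi_i)-\ell_i(\psi_i^*)\}\le\frac{2K^6(m_*+1)}{N'}+\frac CK+\frac{C\bar K^5}{\sqrt{N'}}\le C\varepsilon+o(1).\tag{S8}$$

**Step 2: regret controls the error of the score.** Replace $(\tilde U,\tilde V)$ by $(\bar U,\bar V)$ and apply Lemma 3(ii). Uniformly in $i$ and $\psi\in\mathcal F_{\bar K}$,
$$E_{i-1}\ell_i(\psi)=E_{i-1}\big[\{\psi(Y_i,\bar U_i)-\rho\psi_i^\circ\}^2\bar V_i^2\big]-\rho^2I_i+O_p(\bar K^2n^{-1/2}).\tag{S9}$$
This identity uses the score of the true model, although $\bar b\ne\beta_0$.

Condition (E2) implies $\bar I=O(1)$. We also have $\rho\to1$ in probability, and
$$|\psi_i^*(Y_i,\bar U_i)-\psi_i^*(Y_i,U_i)|\le K|X_i^\top(\bar b-\beta_0)|.$$
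So for $\psi=\psi_i^*$, the first term of (S9) has average at most $C\varepsilon+o_p(1)$. Combine this with (S8) and let $\varepsilon\downarrow0$. We find that
$$\mathcal D:=\bar E\{(\psi-\psi^\circ)^2\bar V^2\}$$
has conditional expectation $o_p(1)$ given the warm-up.

**Step 3: the limit law.** Lemma 3(ii) and (iii) give
$$\bar\Lambda=\rho\bar E(\psi\psi^\circ\bar V^2)=\bar I+o_p(1),\qquad\bar c^{\,2}\le3\mathcal D=o_p(1).$$
By Lemma 3(i), the variables $(\psi-\psi_i^\circ)\bar V_i$ are martingale differences. Therefore
$$Z=\mathbb P_N(\psi^\circ\bar V)+o_p(N^{-1/2}),$$
and in particular $Z=O_p(N^{-1/2})$. Lemma 4 now yields
$$\hat\vartheta-\vartheta=\mathbb P_N\Big\{\frac{\bar\nu\psi^\circ\bar V}{\bar I}-\frac{\vartheta(U^2-1)}2\Big\}+o_p(N^{-1/2}).\tag{S10}$$

Given the warm-up, these summands are independent and centered. Their two parts are uncorrelated by Lemma 3(i). Since $|\psi_i^*|\le K$, (E2) gives, for every $D>0$,
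$$\frac1{N'}\sum_iE\big\{(\psi_i^\circ V_i)^2;\,|\psi_i^\circ V_i|>D\big\}\le4\varepsilon+4K^2E\big(V_1^2;\,K|V_1|>D/2\big)+o(1).\tag{S11}$$
This implies Lindeberg's condition and the weak law for the squared summands.

The summands inside $\hat\sigma^2$ differ from those in (S10) by $o_p(1)$ in empirical $L_2$ norm, by Step 2 and Lemmas 2 and 4. Asymptotic normality and the formula for $\hat\sigma^2$ follow.

If $\eta\|w\|_1\to0$, Theorem 1 gives $\|\hat w-w\|_2=o_p(1)$. Hence
$$\bar\nu^2=\|\hat w\|_\Sigma^2-\langle\hat w,\bar b\rangle^2=a^\top\Sigma^{-1}a-\vartheta^2+o_p(1).\qquad\square$$

### S.6 Proof of Proposition 2

We use the standard criterion for local asymptotic normality of independent observations (see McNeney and Wellner, 2000). Let $r_i$ and $r_i^N$ be the null and alternative root densities. Let $g_i$ be centered variables that satisfy Lindeberg's condition and $N^{-1}\sum_iEg_i^2\to I_*$. If
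$$\sum_i\big\|r_i^N-r_i-hg_ir_i/(2\sqrt N)\big\|^2\to0,$$
then the log-likelihood ratio is $hN^{-1/2}\sum_ig_i-h^2I_*/2+o_p(1)$ under the null. The Neyman–Pearson lemma then bounds the limiting power by $\Phi(h\sqrt{I_*}-z_\alpha)$.

**(a)** Use (S6) with $b=\beta_0$ and $v=w/\|w\|_\Sigma$. Take $g_i=0$ for $i\le3n$ and $g_i=\psi_i^\circ V_i$ afterwards. Since $\|\mathcal T_sr_i-r_i\|\le|s|\sqrt{I_i}/2$, the warm-up contributes $o(1)$ to the sum in the criterion. For the other terms it suffices to show that
$$\sup_{|s|\le h/\sqrt N}\frac1N\sum_{i>3n}\|\mathcal T_s\dot r_i-\dot r_i\|^2\to0 .$$
Put $F_i=\psi_i^*(Y_i,U_i)V_i$. Replacing $\dot r_i$ by $F_ir_i/2$ costs $O(\varepsilon)$ in average squared norm. Write
$$\mathcal T_s(F_ir_i)-F_ir_i=(\mathcal T_sF_i-F_i)\mathcal T_sr_i+F_i(\mathcal T_sr_i-r_i).$$
For every $D>0$, its norm is at most
$$CK|s|+KD|s|\sqrt{I_i}+2K\{E(V_1^2;|V_1|>D)\}^{1/2}.$$
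Let $p\to\infty$, then $D\to\infty$, then $\varepsilon\downarrow0$. Together with (S11), this verifies the criterion.

We have $\bar v-v=o_p(1)$, and this difference is orthogonal to $\beta_0$. By (S10), our statistic therefore equals $(NI_*)^{-1/2}\sum_ig_i+o_p(1)$ under the null. Le Cam's third lemma shows that it attains the bound.

**(b)** Give the batch signs independent uniform priors. The batches become i.i.d., with a positive mixture density that is smooth in $t$. Its information is finite and, by rotation invariance, constant in $t$. The mixture model is therefore locally asymptotically normal (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2). The warm-up is negligible because $n=o(N)$.

With a known sign $\varsigma$, the batch score at $t=0$ is $\sum_i(\varsigma Y_i-X_{i1})X_{i2}$, with variance $n_*$. The mixture score is its conditional expectation given the batch. This replaces $\varsigma$ by $\tanh H$, where $H=\sum_iY_iX_{i1}$. The information per observation is thus
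$$I^-=1-n_*^{-1}E\Big\{(1-\tanh^2H)\sum_iY_i^2\Big\}<1 .$$
A test that has level $\alpha$ uniformly over the signs has level $\alpha$ under the mixture. Its worst-case power is at most its mixture power, whose limit is at most $\Phi(h\sqrt{I^-}-z_\alpha)$. $\square$

### S.7 Proof of Corollary 1

For a conditional density $q$, let
$$e_K(q)=\min_{\psi\in\mathcal F_K}E_q\{(\psi-\psi^\circ)^2V^2\}.$$
For a Gaussian design this does not depend on $p$. It is at most the information of $q$, and it decreases to zero as $K\to\infty$ because the dictionary is dense. By dominated convergence, its population mean tends to zero.

In each batch, take $\psi_i^*$ to be the minimizer. This sequence changes at most $m=o(N)$ times. The strong law, applied to the information and to each $e_K$, gives $\bar I\to I_*$ and (E2) almost surely. $\square$

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421.

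Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Chen, X., Tamer, E. and Yao, Q. (2026). Fast online inference on semiparametric models. Cowles Foundation Discussion Paper 2548.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *J. Mach. Learn. Res.* 22.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

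Han, D., Xie, J., Liu, J., Sun, L., Huang, J., Jiang, B. and Kong, L. (2022). Inference on high-dimensional single-index models with streaming data. arXiv preprint, October 2022. Revised version: *J. Mach. Learn. Res.* 25(337), 2024.

Han, R., Luo, L., Lin, Y. and Huang, J. (2021). Online debiased lasso for streaming data. arXiv:2106.05925.

Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased SGD in high-dimensional GLMs with streaming data. arXiv:2405.18284.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.

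Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. *Electron. J. Stat.* 17.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *J. R. Stat. Soc. B* 82.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* 41.

McNeney, B. and Wellner, J. A. (2000). Application of convolution theorems in semiparametric models with non-i.i.d. data. *J. Statist. Plann. Inference* 91.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Weng, T., Guo, X. and Rao, H. (2026). Batch-stable estimation and inference for high-dimensional quantile regression with streaming data. arXiv:2612.21752.

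Zhang, L., Lu, S. and Zhou, Z.-H. (2018). Adaptive online learning in dynamic environments. *NeurIPS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
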